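\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title[A short proof of inverse Littlewood-Offord theorems]{A short proof of the inverse Littlewood-Offord theorems for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subseteq\R^d$ be the unit ball of a quasi-norm, let $v_1,\dots,v_n\in\R^d$, and let $\eta_1,\dots,\eta_n$ be i.i.d.\ random variables satisfying an anti-concentration condition. Friedland, Giladi and Gu\'edon showed that if $n$ is large and $\sum_j\eta_jv_j$ falls in a translate of $RK$ with probability at least $n^{-A}$, then most of the $v_j$ are close to a small generalised arithmetic progression of bounded rank. We give a short, self-contained proof which uses no theorem of Freiman type. The bound on the generators is proved with two corrections to its printed form, a rescaling and a sign for non-symmetric $K$, and we show that both are needed. We also give a short proof of their theorem on concentration near a hyperplane.
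\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Throughout, $K\subseteq\R^d$ is a compact set which is star-shaped about the origin and contains the origin in its interior. It need not be symmetric. Put $\|x\|_K=\inf\{t>0 \mid x\in tK\}$, and let $C_K\ge1$ be a constant for which
\[\|x+y\|_K\le C_K\big(\|x\|_K+\|y\|_K\big),\qquad x,y\in\R^d.\]
To a multiset $V=\{v_1,\dots,v_n\}\subseteq\R^d$ and i.i.d.\ real random variables $\eta_1,\dots,\eta_n$ we attach the sum and its small ball probability at radius $R>0$,
\[X_V=\sum_{j=1}^n\eta_jv_j,\qquad \rho_R^K(X_V)=\sup_{x\in\R^d}\p\big(X_V\in x+RK\big).\]
An inverse Littlewood-Offord theorem describes the multisets $V$ for which this probability is large. Such theorems were introduced by Tao and Vu~\cite{TV09,TV10}. For the Euclidean ball, a geometric description is given in~\cite{TV12}, and an arithmetic one, with the optimal size bound, by Nguyen and Vu~\cite{NV11}. Friedland, Giladi and Gu\'edon~\cite{FGG15} extended both to quasi-norms, in terms of the parameter
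\[\kappa(K)=C_K\sqrt{\frac2\pi}\left(\frac{\mu_d(K)}{\gamma_d(K)}\right)^{1/d},\]
where $\mu_d$ is Lebesgue measure and $\gamma_d$ is standard gaussian measure.

The arithmetic theorem is the harder of the two. Its proofs in~\cite{NV11,FGG15} find a large set of frequencies $\xi$ such that, for most $j$, the phase $\langle v_j,\xi\rangle$ is small \emph{on average} over $\xi$. From this they bound an iterated sumset, and they then appeal to a long range version of Freiman's theorem.

The point of this note is that the last step can be avoided. If the set of frequencies is chosen to have bounded doubling, the triangle inequality makes the phases small \emph{for every} $\xi$ in the set. Small phases can be lifted from the circle to the real line. The lifted vectors generate a lattice, and a reduced basis of this lattice gives the progression directly.

The results are stated in Section~\ref{sec results}, and Section~\ref{sec compare} describes what is borrowed from earlier work. Sections~\ref{sec proof hyper} and~\ref{sec proof gap} contain the proofs. The proof of the arithmetic theorem uses only Lemma~\ref{lem smooth} from Section~\ref{sec proof hyper}.

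\subsection*{Notations}
We write $|x|_p$ for the $\ell_p$ norm, $B_p^d$ for its unit ball, and $\omega_p(K)$ for the least number with $\|x\|_K\le\omega_p(K)|x|_p$ for all $x$. Let $\dist_K(v,S)=\inf_{s\in S}\|v-s\|_K$, and let $\dist_2$ be the Euclidean distance. For real $a$, let $\|a\|_\T$ be the distance from $a$ to $\pi\Z$. The set $tS$ is always the dilate of $S$ by $t$, and elements of $V$ are counted with multiplicity. For a random vector $X$ in $\R^d$, put
\[\I(X)=\int_{\R^d}\big|\E e^{i\langle X,\xi\rangle}\big|\,e^{-|\xi|_2^2/2}\,d\xi.\]

\section{Statement of the main results}\label{sec results}

\subsection{Vectors near a hyperplane}
The first result assumes that for some $c_\eta>0$,
\begin{equation}\label{growth eta}
\big|\E e^{ia\eta_1}\big|\le\exp\big(-c_\eta\|a\|_\T^2\big),\qquad a\in\R.
\end{equation}
It is \cite[Theorem~2.1]{FGG15}, with $3$ in place of $40$.

\begin{thm}\label{thm hyper}
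Assume~\eqref{growth eta}, let $0\le k\le n$ be an integer, and suppose that
\[\rho_R^K(X_V)\ge\big(3\kappa(K)\big)^d\left(\frac d{d+c_\eta k}\right)^{d/2}.\]
Then for some hyperplane $H$ through the origin, at least $n-k$ elements $v\in V$ satisfy $\dist_2(v,H)\le R$, and hence $\dist_K(v,H)\le\omega_2(K)R$.
\end{thm}

\subsection{Approximation by an arithmetic progression}

\begin{defin}
A \emph{generalised arithmetic progression} (GAP) of rank $r$, with generators $g_1,\dots,g_r\in\R^d$, is a set
\[Q=\Big\{\sum_{i=1}^rx_ig_i ~\Big|~ x_i\in\Z,\ |x_i|\le L_i\Big\},\]
where the $L_i$ are positive integers. It is \emph{proper} if $|Q|=\prod_i(2L_i+1)$.
\end{defin}

The second result assumes that for some $C_\eta\ge1$,
\begin{equation}\label{assume eta}
\p\big(1\le|\eta_1-\eta_2|\le C_\eta\big)\ge\frac12.
\end{equation}

\begin{thm}\label{thm gap}
Let $A,\eps>0$, assume~\eqref{assume eta}, and suppose that $\rho_R^K(X_V)\ge n^{-A}$, where $n$ is sufficiently large in terms of $d$, $A$, $\eps$ and $\kappa(K)$. Let $n'\in[n^\eps,n]$ be an integer, and put
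\[k=\left\lfloor\frac{\sqrt{n'}}{3\kappa(K)^d}\right\rfloor,\qquad \alpha=C_\eta.\]
Then there are a proper GAP $Q\subseteq\R^d$ of rank $r$ and a number $C'\in[d,d\alpha]$ with the following properties.
\begin{enumerate}
\item\label{part 1} {\bf Rank and size:}
\[d\le r\le d+\frac{2A}\eps,\qquad |Q|\le C(A,d,\eps)\,\frac{(n')^{(d-r)/2}}{\rho_R^K(X_V)}.\]
\item\label{part 2} {\bf Approximation:} at least $n-n'$ elements $v\in V$ satisfy
\[\dist_K(v,Q)\le\frac{\omega_\infty(K)R}{2dk}.\]
\item\label{part 3} {\bf Full dimension:} the dilate $P=\frac{C'k}RQ$ satisfies $\{-1,1\}^d\subseteq P\subseteq\Z^d$.
\item\label{part 4} {\bf Generators:} each generator $g$ of $P$ satisfies
\[\|g\|_K\le C(A,d,\eps)\,C_K^{\,r}\left(\frac{d\alpha k}R\max_{v\in V\cup(-V)}\|v\|_K+\omega_\infty(K)\right).\]
\end{enumerate}
\end{thm}

\begin{remark}\label{rem statement}
This is \cite[Theorem~2.2]{FGG15}. That theorem asks for an integer $k$ with
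\[\sqrt{\frac{n'}{640\pi^2\sqrt{d\log(n^A\kappa(K))}}}\le k\le\sqrt{n'},\]
and our $k$ lies in this range when $n$ is large. It has the factor $C_K^{k+1}$ in Part~\ref{part 4}, which is at least $C_K^r$ when $n$ is large.

Part~\ref{part 4} differs from the printed statement in two further ways. First, the bound is stated there for the generators of $Q$, but is proved for those of the integer dilate $P$. We state it for $P$; it passes to $Q$ whenever $R\le dk$. Second, the maximum there is over $V$ alone, which is the same as ours when $K$ is symmetric. Remark~\ref{rem needed} shows that the statement is false if either correction is omitted.
\end{remark}

\subsection{Comparison with earlier proofs}\label{sec compare}
The proof of Theorem~\ref{thm gap} in~\cite{FGG15} follows~\cite{NV11}. It discretises a level set of the characteristic function, bounds a $k$-fold sumset, applies the long range inverse theorem \cite[Theorem~3.2]{NV11}, which rests on Freiman's theorem, and uses further results on sumsets to bound the generators. Our proof uses none of these steps. The rank, size, properness and generators are all read off from one lattice.

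We know of three other routes to results of this kind. The replacement argument of Tao and Vu~\cite{TV10} loses a small power of $n$ in the size. Tao~\cite{Tao15} derives the discrete theorem of~\cite{NV11} from the structure theory of approximate groups. G\"otze and Zaitsev~\cite{GZ16,GZ23} apply Arak's inequalities one coordinate at a time, and the saving in their size bound does not grow with the rank.

The individual devices below have precedents. The Esseen type inequality in Lemma~\ref{lem smooth} is due to Friedland, Giladi and Gu\'edon~\cite{FGG14}. Level sets go back to Hal\'asz~\cite{Hal77}, the use of Jensen's inequality to fix one value of $|\eta_1-\eta_2|$ appears in~\cite{RV08}, and the rounding to a grid and the count by Parseval's identity are as in~\cite{NV11}. Doubling is used to obtain pointwise control of characters, in the dual setting of sumsets, by Green and Ruzsa~\cite{GR07} and by Sanders~\cite{San13}. Turning small phases into lattice points is Ruzsa's method for Bohr sets~\cite{Ruz94,GR07}, and the last step of Proposition~\ref{prop lattice} is a form of the discrete John theorem~\cite{TV08}. Our contribution is to apply doubling to the level sets themselves, so that these devices suffice.

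For Theorem~\ref{thm hyper} we keep the triangular integration of~\cite{TV12,FGG15}, and replace the repeated use of H\"older's inequality by one random choice of basis.

\section{Proof of Theorem~\ref{thm hyper}}\label{sec proof hyper}

The following lemma is used for both theorems. Note that $\kappa(K)\ge2$, because $\mu_d\ge(2\pi)^{d/2}\gamma_d$.

\begin{lem}\label{lem smooth}
Every random vector $X$ in $\R^d$ satisfies
\[\rho_1^K(X)\le\left(\frac{\kappa(K)}{\sqrt{2\pi}}\right)^d\I(X).\]
Moreover, $K\subseteq3\kappa(K)^dB_2^d$.
\end{lem}

\begin{proof}
Let $G$ be a standard gaussian vector independent of $X$, and let $M$ be an upper bound for the density of $X+G$. Since $K+K\subseteq2C_KK$, for each $x$ we have
\[\p(X\in x+K)\,\gamma_d(K)\le\p\big(X+G\in x+2C_KK\big)\le M(2C_K)^d\mu_d(K).\]
Thus $\rho_1^K(X)\le\big(\sqrt{2\pi}\,\kappa(K)\big)^dM$. Fourier inversion allows $M=(2\pi)^{-d}\I(X)$, which gives the first claim. For the second, let $y\in K\setminus\{0\}$ and take $X$ uniform on the segment $[0,y]\subseteq K$. Then $\rho_1^K(X)=1$, and integrating the gaussian density along a line allows $M=(2\pi)^{-(d-1)/2}/|y|_2$. Hence $|y|_2\le\sqrt{2\pi}\,\kappa(K)^d$.
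\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm hyper}]
By scaling we may take $R=1$. Suppose that every hyperplane through the origin is at Euclidean distance more than $1$ from at least $k+1$ elements of $V$. Choose $u_1,\dots,u_d$ in turn, with $u_i$ uniform among the elements of $V$ at distance more than $1$ from the span of $u_1,\dots,u_{i-1}$. At each step a given element is chosen with probability at most $1/(k+1)$. So, with $\lambda=c_\eta(k+1)/d$,
\[\lambda\,\E\sum_{i=1}^d\|\langle u_i,\xi\rangle\|_\T^2\le c_\eta\sum_{j=1}^n\|\langle v_j,\xi\rangle\|_\T^2,\qquad\xi\in\R^d.\]
Independence, \eqref{growth eta} and Jensen's inequality now give
\begin{equation}\label{random basis}
\I(X_V)\le\E\int_{\R^d}\exp\Big(-\lambda\sum_{i=1}^d\|\langle u_i,\xi\rangle\|_\T^2-\frac{|\xi|_2^2}2\Big)\,d\xi.
\end{equation}

For $a\ge1$ and $b\in\R$, the function $f(s)=\exp(-\lambda\|as+b\|_\T^2)$ has period $\tau=\pi/a\le\pi$, and its mean over a period is at most $\min\{1,(\pi\lambda)^{-1/2}\}$. Comparing a sum with an integral gives $\sum_{m\in\Z}e^{-(s+m\tau)^2/2}\le1+\sqrt{2\pi}/\tau$. Therefore
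\begin{equation}\label{one dim}
\int_\R f(s)e^{-s^2/2}\,ds\le\big(\pi+\sqrt{2\pi}\big)\min\{1,(\pi\lambda)^{-1/2}\}\le\frac7{\sqrt{1+\lambda}}.
\end{equation}
In the Gram-Schmidt basis of $u_1,\dots,u_d$ we have $\langle u_i,\xi\rangle=a_i\xi_i+b_i$, where $a_i>1$ and $b_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Integrate in~\eqref{random basis} in the order $\xi_d,\dots,\xi_1$, using~\eqref{one dim} each time. By Lemma~\ref{lem smooth},
\[\rho_1^K(X_V)\le\left(\frac{7\kappa(K)}{\sqrt{2\pi(1+\lambda)}}\right)^d<\big(3\kappa(K)\big)^d\left(\frac d{d+c_\eta k}\right)^{d/2},\]
contrary to the hypothesis.
\end{proof}

\section{Proof of Theorem~\ref{thm gap}}\label{sec proof gap}

In this section $q>d$ is an integer, and $c,C,C_0,C_1,\dots$ are positive constants depending only on $d$ and $q$. We first find a large set of frequencies on which the phases are uniformly small.

\begin{prop}\label{prop level}
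For $w_1,\dots,w_n\in\R^d$, define
\[\Phi(\xi)=\Big(|\xi|_2^2+\sum_{j=1}^n\|\langle w_j,\xi\rangle\|_\T^2\Big)^{1/2},\qquad S_t=\{\xi\in\R^d\mid\Phi(\xi)\le t\}.\]
There is $t\ge1$ such that
\[\mu_d(S_t)\ge c\,t^q\int_{\R^d}e^{-\Phi(\xi)^2/20}\,d\xi\qquad\text{and}\qquad\sum_{j=1}^n\sup_{\xi\in S_t}\|\langle w_j,\xi\rangle\|_\T^2\le Ct^2.\]
\end{prop}

\begin{proof}
Since $0<\mu_d(S_s)\le(2s)^d$, the ratio $\mu_d(S_s)/s^q$ is positive and bounded on $[1,\infty)$. Choose $t\ge1$ at which it is at least half its supremum, so that
\begin{equation}\label{growth}
\mu_d(S_s)\le2(s/t)^q\mu_d(S_t),\qquad s\ge1.
\end{equation}
The first claim follows, because
\[\int_{\R^d}e^{-\Phi^2/20}\le\sum_{s=1}^\infty e^{-(s-1)^2/20}\mu_d(S_s)\le Ct^{-q}\mu_d(S_t).\]
For the second, fix $j$ and $\xi\in S_t$, and integrate the inequality
\[\|\langle w_j,\xi\rangle\|_\T^2\le2\|\langle w_j,\xi+\zeta\rangle\|_\T^2+2\|\langle w_j,\zeta\rangle\|_\T^2\]
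over $\zeta\in S_t$. As $\Phi$ is subadditive, both $S_t$ and $\xi+S_t$ lie in $S_{2t}$. Hence
\[\mu_d(S_t)\sup_{\xi\in S_t}\|\langle w_j,\xi\rangle\|_\T^2\le4\int_{S_{2t}}\|\langle w_j,\zeta\rangle\|_\T^2\,d\zeta.\]
The sum over $j$ of the right side is at most $16t^2\mu_d(S_{2t})$, and by~\eqref{growth} this is at most $2^{q+5}t^2\mu_d(S_t)$.
\end{proof}

We shall need Hermite's classical inequality, whose proof we recall.

\begin{lem}\label{lem Hermite}
Every lattice $\Lambda\subseteq\R^r$ of rank $r$ has a basis $b_1,\dots,b_r$ with $\prod_i|b_i|_2\le2^{r^2}\det\Lambda$.
\end{lem}

\begin{proof}
We use induction on $r$, the case $r=1$ being clear. Let $b_1$ be a shortest non-zero vector of $\Lambda$. The orthogonal projection of $\Lambda$ to $b_1^\perp$ is a lattice of determinant $\det\Lambda/|b_1|_2$. Take its basis $b_2',\dots,b_r'$ from the induction hypothesis, and lift each $b_i'$ to $b_i\in\Lambda$ with $|b_i-b_i'|_2\le|b_1|_2/2$. Since $|b_1|_2\le|b_i|_2$, we get $|b_i|_2\le2|b_i'|_2$, and $b_1,\dots,b_r$ is the required basis.
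\end{proof}

The next proposition turns uniformly small phases into a progression.

\begin{prop}\label{prop lattice}
There is a constant $C_0$ with the following property. Let $F\subseteq\Z^d$ be a finite set containing a non-zero vector, let $S\subseteq[-1,1]^d$ be measurable, and suppose that
\[0<\delta\le1/C_0,\qquad\mu_d(S)\ge C_0\delta^q,\qquad\|\langle z,\xi\rangle\|_\T\le\delta\quad\text{for all }z\in F,\ \xi\in S.\]
Then $F$ is contained in a proper GAP $P\subseteq\Z^d$ of rank $r<q$ with $|P|\le C\delta^r/\mu_d(S)$. Each generator of $P$ is a linear combination of $r$ elements of $F$, with real coefficients of absolute value at most $C$.
\end{prop}

\begin{proof}
\emph{The lattice.} Lift each $z\in F$ to
\[\tilde z=\big(z,(\theta_\xi)_{\xi\in S}\big)\in\Z^d\times\R^S,\]
where $\theta_\xi\in[-\delta,\delta]$ is congruent to $\langle z,\xi\rangle$ modulo $\pi$. Let $\Lambda$ be the additive group generated by the lifts. Denote its coordinate maps by $\phi\colon\Lambda\to\Z^d$ and $\theta_\xi\colon\Lambda\to\R$. They are homomorphisms, so
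\begin{equation}\label{congruence}
\theta_\xi(y)\equiv\langle\phi(y),\xi\rangle\pmod\pi,\qquad y\in\Lambda,\ \xi\in S.
\end{equation}

Being finitely generated and torsion free, $\Lambda$ is isomorphic to $\Z^r$ for some $r\ge1$. We identify it with a lattice of rank $r$ in $\R^r$, and extend $\phi$ and the $\theta_\xi$ linearly to $\R^r$. Choose $r$ of the lifts whose determinant has the largest absolute value, and change coordinates so that they become the standard basis $e_1,\dots,e_r$. Cramer's rule and the bounds $|\theta_\xi(e_l)|\le\delta$ give
\begin{equation}\label{coordinates}
|\tilde z|_\infty\le1\quad(z\in F),\qquad\quad|\theta_\xi(y)|\le\delta|y|_1\quad(y\in\R^r,\ \xi\in S).
\end{equation}

\emph{Counting short vectors.} Let $Y=\{y\in\Lambda\mid|y|_1\le1/(2\delta)\}$, so that $|\theta_\xi|\le1/2$ on $Y$. If $y,y'\in Y$ and $\phi(y)=\phi(y')$, then by~\eqref{congruence} each $\theta_\xi(y-y')$ is a multiple of $\pi$ of absolute value at most $1$. So all coordinates of $y-y'$ in $\Z^d\times\R^S$ vanish, and $y=y'$. Thus $\phi$ is injective on $Y$. Also, $\cos(2\langle\phi(y),\xi\rangle)\ge\cos1>1/2$ for $y\in Y$ and $\xi\in S$. By Parseval's identity,
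\[\frac{|Y|^2}4\,\mu_d(S)\le\int_{[-\pi/2,\pi/2]^d}\Big|\sum_{y\in Y}e^{2i\langle\phi(y),\xi\rangle}\Big|^2d\xi=\pi^d|Y|,\]
and therefore
\begin{equation}\label{count}
|Y|\le4\pi^d/\mu_d(S).
\end{equation}
If $r\ge q$, then $Y$ contains every integer combination of $e_1,\dots,e_q$ with coefficients at most $1/(2q\delta)$ in absolute value. There are at least $(2q\delta)^{-q}$ of these, which contradicts~\eqref{count} once $C_0>4\pi^d(2q)^q$. Hence $r<q$.

\emph{The progression.} Take the basis $b_1,\dots,b_r$ of $\Lambda$ from Lemma~\ref{lem Hermite}. If $y=\sum_ix_ib_i$, then Cramer's rule and Hadamard's inequality give $|x_i|\,|b_i|_2\le2^{r^2}|y|_2$. Let $L_i$ be the largest value of $|x_i|$ as $y$ runs over the lifts $\tilde z$. It is a positive integer, as the lifts generate $\Lambda$. By~\eqref{coordinates},
\begin{equation}\label{box}
\sum_{i=1}^rL_i|b_i|_1\le r^22^{r^2}\le D,\qquad\text{where }D=q^22^{q^2}.
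\end{equation}
Put $s=1/(2D\delta)$, which is at least $1$ if $C_0\ge2D$. By~\eqref{box}, $Y$ contains all the points $\sum_ix_ib_i$ with $x_i\in\Z$ and $|x_i|\le sL_i$. In particular $\prod_i(sL_i)\le|Y|$. The GAP
\[P=\Big\{\sum_{i=1}^rx_i\phi(b_i)~\Big|~x_i\in\Z,\ |x_i|\le L_i\Big\}\]
contains $F$, and it is proper because $\phi$ is injective on $Y$. By~\eqref{count},
\[|P|\le3^r\prod_{i=1}^rL_i\le(3/s)^r|Y|\le C\delta^r/\mu_d(S).\]
Finally, $\phi(b_i)$ is a linear combination of $\phi(e_1),\dots,\phi(e_r)\in F$. Its coefficients are the coordinates of $b_i$, which are at most $D$ in absolute value by~\eqref{box}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm gap}]
Put
\[\rho=\rho_R^K(X_V),\qquad W=3\kappa(K)^d,\qquad q=\lfloor d+2A/\eps\rfloor+1.\]
Then $\rho^{-1}\le(n')^{A/\eps}$ and $A/\eps<(q-d)/2$, so
\begin{equation}\label{large}
\rho\,(n')^{(q-d)/2}\to\infty\quad\text{as }n\to\infty,
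\end{equation}
at a rate depending only on $d$, $A$ and $\eps$.

Let $\beta\in[1,C_\eta]$ be distributed as $|\eta_1-\eta_2|$ conditioned on the event in~\eqref{assume eta}. Since $\cos x\le1-\frac2{\pi^2}\|x\|_\T^2$, for real $a$ we have
\[\big|\E e^{ia\eta_1}\big|^2=\E\cos\big(a(\eta_1-\eta_2)\big)\le1-\frac1{\pi^2}\E\|a\beta\|_\T^2\le\exp\Big(-\frac1{10}\E\|a\beta\|_\T^2\Big).\]
By Lemma~\ref{lem smooth}, $K\subseteq WB_2^d$. Applying the same lemma to the body $B_2^d$, and then independence and Jensen's inequality, we obtain
\[\rho\le C\,\I\Big(\frac{X_V}{WR}\Big)\le C\,\E\int_{\R^d}\exp\bigg(-\frac1{20}\Big(|\xi|_2^2+\sum_{j=1}^n\Big\|\Big\langle\frac{\beta v_j}{WR},\xi\Big\rangle\Big\|_\T^2\Big)\bigg)d\xi.\]
Fix a value of $\beta\in[1,C_\eta]$ for which the integral is at least its expectation, and apply Proposition~\ref{prop level} to $w_j=\beta v_j/(WR)$. We get $t\ge1$ with
\begin{equation}\label{measure}
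c\rho t^q\le\mu_d(S_t)\le(2t)^d.
\end{equation}
By Markov's inequality, we also get a set $J$ of at least $n-n'$ indices such that
\begin{equation}\label{good}
\|\langle w_j,\xi\rangle\|_\T\le C_1t/\sqrt{n'},\qquad j\in J,\ \xi\in S_t.
\end{equation}
From~\eqref{measure} we have $t^{q-d}\le C/\rho$, so $t/\sqrt{n'}\to0$ by~\eqref{large}.

We now round the vectors to a grid. Let $N=dkW$ and $h=R/(\beta dk)$, so that $Nw_j=v_j/h$. For large $n$ we have $k\ge1$, and hence $\sqrt{n'}/2\le N\le d\sqrt{n'}$. Choose $z_j\in\Z^d$ with $|z_j-v_j/h|_\infty\le1/2$, and put
\[F=\{z_j\mid j\in J\}\cup\{-1,1\}^d,\qquad S=N^{-1}S_t,\qquad\delta=(C_1+2\sqrt d)\,t/\sqrt{n'}.\]
Every $\xi\in S$ has $|\xi|_1\le\sqrt d\,t/N\le2\sqrt d\,t/\sqrt{n'}$. So for $j\in J$, \eqref{good} gives
\[\|\langle z_j,\xi\rangle\|_\T\le\|\langle w_j,N\xi\rangle\|_\T+|\xi|_1\le\delta,\]
and for $z\in\{-1,1\}^d$ we have $\|\langle z,\xi\rangle\|_\T\le|\xi|_1\le\delta$. Moreover, \eqref{measure} gives
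\begin{equation}\label{measure S}
\mu_d(S)\ge c\rho\,t^q(n')^{-d/2}.
\end{equation}
Thus $\delta\to0$, and $\mu_d(S)/\delta^q\to\infty$ by~\eqref{large}. For large $n$ we therefore have $S\subseteq[-1,1]^d$, and Proposition~\ref{prop lattice} applies. Let $P\supseteq F$ be the proper GAP it provides, and set $Q=hP$ and $C'=\beta d\in[d,d\alpha]$.

\emph{Proof of Part~\ref{part 1}.} We have $r\le q-1\le d+2A/\eps$, and $r\ge d$ because $F$ spans $\R^d$. By~\eqref{measure S}, and since $t\ge1$ and $r<q$,
\[|Q|\le\frac{C\delta^r}{\mu_d(S)}\le Ct^{r-q}\,\frac{(n')^{(d-r)/2}}\rho\le C\,\frac{(n')^{(d-r)/2}}\rho.\]

\emph{Proof of Part~\ref{part 2}.} For $j\in J$ we have $hz_j\in Q$ and $|v_j-hz_j|_\infty\le h/2\le R/(2dk)$.

\emph{Proof of Part~\ref{part 3}.} We have $C'k/R=1/h$ and $\{-1,1\}^d\subseteq F\subseteq P\subseteq\Z^d$.

\emph{Proof of Part~\ref{part 4}.} Each element of $F$ is within $\ell_\infty$ distance $1$ of some $v/h$ with $v\in V\cup\{0\}$. So each generator of $P$ is a sum of $r$ vectors of the form $av/h$, with $|a|\le C$ and $v\in V\cup\{0\}$, and one vector of $\ell_\infty$ norm at most $C$. Apply the quasi-triangle inequality $r$ times, and use $1/h\le d\alpha k/R$.
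\end{proof}

\begin{remark}\label{rem needed}
We check that both corrections described in Remark~\ref{rem statement} are necessary, even for the weaker bounds and the wider range of $k$ in~\cite{FGG15}. This is not used in the proofs above.

\emph{The rescaling.} Replace $(V,R)$ by $(\lambda V,\lambda R)$ and let $\lambda\to\infty$. The hypotheses and the bounds in Parts~\ref{part 1} and~\ref{part 4} do not change. By Part~\ref{part 3}, $Q$ contains vectors whose length tends to infinity. As its rank and size stay bounded, its generators cannot stay bounded.

\emph{The sign.} Take $d=2$, $R=1$, symmetric Bernoulli variables, and $K=[-1/M,1]^2$ with $M\ge1$. Then $C_K=1$, $\omega_\infty(K)=M$, and $\kappa(K)$ is bounded by an absolute constant. Fix a large integer $L$. Choose $w,u\in\R^2$ whose four coordinates are linearly independent over $\mathbb Q$, such that the coordinates of $u$ have opposite signs and $w+iu\in(0,\infty)^2$ for $1\le i\le L$. Let $V$ consist of $n/L$ copies of each vector $M^2(w+iu)$. Chebyshev's inequality, applied to the coefficients of $w$ and $u$ in $X_V$, gives $\rho_1^K(X_V)\ge c/(nL)$. Here and below $c$ and $C$ are absolute. Take $A=2$, $\eps=1/2$ and $n'=n/2$, fix a large multiple $n$ of $2L$, and let $M\to\infty$.

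Suppose that Parts~\ref{part 1}--\ref{part 3} hold, and that the generators $g_j$ of $Q$, or of a larger dilate of $Q$, obey Part~\ref{part 4} with the maximum over $V$ alone. We may discard zero generators. The coordinates of each $g_j$ lie between $-O(M)$ and $O(M^2)$, and the error in Part~\ref{part 2} is $O(M)$. Along a subsequence, $r$ and the $L_j$ are constant, as are the coefficient vectors of the points of $Q$ used in Parts~\ref{part 2} and~\ref{part 3}, and $g_j/M^2\to\bar g_j\in[0,\infty)^2$. The limiting GAP $\bar Q$ has $|\bar Q|\le|Q|$ and contains a set $E$ of at least $L/2$ of the points $w+iu$.

Consider the coefficient vectors of two points of $E$ and of the multiples of $(1,1)$ and $(1,-1)$ given by Part~\ref{part 3}. They are linearly independent, since no non-trivial integer combination of $w$ and $u$ is a real multiple of an integer vector. So $r\ge4$, and Part~\ref{part 1} gives $|\bar Q|\le CL$. A non-zero $\bar g_j$ is not parallel to $u$, so for such $j$,
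\[|E|(2L_j+1)\le|\bar Q+\bar Q|\le2^r|\bar Q|\le CL.\]
Thus $L_j\le C$ whenever $\bar g_j\ne0$. Hence $L/2\le|\bar Q|\le C$, which is false for large $L$.
\end{remark}

\end{document}
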